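\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Example}{Example}
\newtheorem{Setup}{Setup}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\allowdisplaybreaks[1]

\begin{document}
\title{Short Proofs of the Coding Theorems for\\ Privacy-Constrained Function Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
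\maketitle

\begin{abstract}
A decoder with side information wants a function of the public attributes held by one or more databases, and should learn little about correlated private attributes. For memoryless sources, Yachongka and Chou recently determined the optimal trade-off among rate, leakage, and distortion for one database, and bounded it for several. We give shorter proofs of their ten theorems. For finite alphabets, we write each test channel as a random choice of a deterministic map. One chain-rule inequality then bounds the leakage and all the rates, and the Slepian--Wolf theorem completes the lossless and lossy achievability proofs for any number of databases. The resulting region is the capacity region when there is one database or, more generally, when the databases are conditionally independent given the side information. For one database with scalar Gaussian sources, a scaled sum as the target, and squared error, two applications of the maximum entropy bound replace the Fisher-information argument. They give the converse and reduce achievability to Wyner's theorem without privacy, for every nonsingular covariance matrix.
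\end{abstract}

\section{Introduction}

A database (DB) that answers a query about its public attributes also reveals something about the private attributes correlated with them. Rate-distortion theory has been used to measure this effect since \cite{yamamoto,sankar}. Yachongka and Chou \cite{YC} study the case in which the attributes are spread over several DBs and the decoder wants a function of the public attributes and its own side information.

Their central result is the capacity region of a single DB, for finite alphabets \cite[Ths.~1 and 2]{YC} and for two Gaussian setups \cite[Ths.~3 and 4]{YC}. Its achievability is deduced from an inner bound for several DBs \cite[Ths.~5 and 8]{YC}. They also prove outer bounds \cite[Ths.~6 and 9]{YC}, and find the capacity region when the DBs and the side information are mutually independent \cite[Ths.~7 and 10]{YC}. In this paper, we prove all of these theorems by a shorter route.

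\subsection{Related Work}

\subsubsection{Coding with Communication Constraints Only}
Quantization followed by binning goes back to Wyner and Ziv \cite{WZ}, Berger \cite{berger}, and Tung \cite{tung}. Lossless function computation is treated in \cite{OR}. Gastpar \cite{gastpar} showed that this architecture is optimal for sources that are conditionally independent given the side information. The classical proofs use typicality and, for several encoders, the Markov lemma. Later proofs use the output statistics of random binning (OSRB) \cite{osrb}, the likelihood encoder \cite{SCP}, or the Poisson matching lemma \cite{LA}. The source coding theorems just cited carry no leakage constraint.

\subsubsection{Coding with Communication and Privacy Constraints}
For one encoder, the usual approach builds a Wyner--Ziv code from the covering, packing, and conditional typicality lemmas, and then estimates the leakage by separate bounds on conditional entropies; see \cite{VP,KC}. For several encoders, \cite{YC} first reduces the rate region to a corner point of a contra-polymatroid. It then compares two OSRB protocols in total variation, and transfers the leakage from one to the other by continuity of entropy.

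\subsubsection{Most Related Literature}
Our sampling lemma (Lemma~\ref{lem:sample}) is a weak form of the strong functional representation lemma of Li and El Gamal \cite{LE}, which builds on \cite{HJMR}. We prove the form that we need. The idea of drawing the likelihood ratio first and the output second is due to Sriramu and Wagner \cite{SW}, and has a precursor based on types in \cite{BSST}. Applying such a lemma to a block and treating the block as one letter follows the proof of the Gelfand--Pinsker theorem in \cite{LE}.

Regressing a hidden Gaussian variable on both the observation and the side information is standard in remote source coding \cite{RG}. Writing the leakage as a difference of two mutual informations is common in secure source coding \cite{VP,KC}. The auxiliary variables in our discrete converse, and the additive masks in our proof of the outer bound, come from \cite{YC}.

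\subsection{Main Challenges and Contributions}

\subsubsection{Main Challenges}
For discrete sources, a quantizer usually imitates its test channel only approximately. The approximation must then be carried through the decoding error, the distortion, and the leakage, for all encoders jointly. For Gaussian sources, the converse needs an upper bound on the conditional entropy of the private attribute. In the second setup of \cite{YC}, this is obtained from three lemmas on Fisher information and an integration over the noise level.

\subsubsection{Main Contributions}
\begin{itemize}
\item For finite alphabets, we reproduce the test channels exactly. Inequality \eqref{eq:key} then gives the leakage and every rate constraint at once. The same argument covers lossless and lossy computation and any number of DBs, without corner points or approximation of distributions.
\item For one DB with nonsingular scalar Gaussian sources, a scaled-sum target, and squared error, Lemma~\ref{lem:gauss} bounds the leakage of every scheme from both sides. It covers both setups of \cite{YC} and gives the rate converse as well. It uses neither auxiliary variables nor Fisher information.
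\item For finite alphabets, one converse covers a single DB and independent DBs, in both the lossless and lossy cases. It needs only that the DBs be conditionally independent given the side information.
\end{itemize}
Besides elementary facts, we use two classical coding theorems, neither of which involves privacy: the Slepian--Wolf theorem and Wyner's Gaussian theorem. Both are stated where they are used. No result of \cite{YC} is assumed.

Section~\ref{sec:model} gives the model. Sections~\ref{sec:single} and~\ref{sec:multi} state the theorems for one DB and for several, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

\section{Problem Statement}\label{sec:model}

\emph{Notation}: Logarithms are to base $2$. The DBs are indexed by $\I=\{1,\dots,\kappa\}$. For $\A\subseteq\I$, we write $X_\A=(X_i)_{i\in\A}$, $\A^c=\I\setminus\A$, and $R_\A=\sum_{i\in\A}R_i$. We abbreviate $X_\I$ to $X$, and do the same for $S$, $U$, and $M$. The sequence $Y^n$ with its $t$-th letter removed is $Y^{n\setminus t}$.

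The public and private attributes of DB $i$ are $X_i$ and $S_i$, which are denoted by $X_{\mathcal P_i}$ and $X_{\mathcal S_i}$ in \cite{YC}. The side information is $Y$. The sequence $(X^n,S^n,Y^n)$ is i.i.d.\ with an arbitrary law $P_{XSY}$, and the target is $F^n$ with $F_t=f(X_t,Y_t)\in\mathcal F$. Except in Setup~\ref{setup}, all alphabets are finite and the distortion measure is a map $d:\mathcal F\times\mathcal F\to[0,D_{\max}]$. Its average over $n$ letters is $d^n$.

\begin{Definition}
In a scheme of length $n$, encoder $i$ computes a response $M_i$ in a finite set $\M_i$ from $X_i^n$ and its own independent randomness. The decoder computes $\hat F^n$ from $(M,Y^n)$.
\end{Definition}

\begin{Definition}
A nonnegative tuple $((R_i)_{i\in\I},L,D)$ is achievable if, for every $\delta>0$ and all large $n$, some scheme satisfies
\begin{align*}
\log|\M_i|\le n(R_i+\delta)\ \ (i\in\I),\qquad
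I(S^n;M|Y^n)\le n(L+\delta),\qquad
\E\, d^n(F^n,\hat F^n)\le D+\delta .
\end{align*}
The capacity region $\R_D$ is the set of achievable tuples. The lossless region $\R$ of tuples $((R_i)_{i\in\I},L)$ is defined in the same way, with the last condition replaced by $\Prob[\hat F^n\ne F^n]\le\delta$.
\end{Definition}
Both regions are closed, because of the slack $\delta$.

\section{Single Database}\label{sec:single}

Here $\kappa=1$. Let $\Omega_1$ be the set of laws $P_{XSY}P_{U|X}$ with $|\U|\le|\X|+2$.

\subsection{Lossless Function Computation}

\begin{Theorem}[{\cite[Th.~1]{YC}}]\label{th:lossless}
For finite alphabets, $(R,L)\in\R$ if and only if some law in $\Omega_1$ satisfies
\[
R\ge I(X;U|Y),\qquad L\ge I(S;U|Y),\qquad H(F|U,Y)=0 .
\]
\end{Theorem}
\begin{proof}
This is the lossless part of Theorem~\ref{th:cap} with $\kappa=1$.
\end{proof}

\subsection{Lossy Function Computation}

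\begin{Theorem}[{\cite[Th.~2]{YC}}]\label{th:lossy}
For finite alphabets, $(R,L,D)\in\R_D$ if and only if some law in $\Omega_1$ and some function $g$ satisfy
\[
R\ge I(X;U|Y),\qquad L\ge I(S;U|Y),\qquad D\ge\E\, d(F,g(U,Y)) .
\]
\end{Theorem}
\begin{proof}
This is the lossy part of Theorem~\ref{th:cap} with $\kappa=1$.
\end{proof}

We treat the two Gaussian setups of \cite{YC} as instances of one.

\begin{Setup}\label{setup}
The scalars $X,S,Y$ are zero-mean and jointly Gaussian, with a nonsingular covariance matrix. The target is $F=a(X+Y)$ with $a>0$, and $d$ is the squared error. Put $v=\Var(X|Y)$, and write
\begin{equation}\label{eq:reg}
S=bX+cY+N,\qquad N\sim\mathcal N(0,\sigma^2)\ \text{independent of }(X,Y).
\end{equation}
For $\Delta>0$, define
\[
R^*(\Delta)=\frac12\log\frac v\Delta,\qquad
L^*(\Delta)=\frac12\log\frac{b^2v+\sigma^2}{b^2\Delta+\sigma^2}.
\]
\end{Setup}

\begin{Theorem}[Capacity region]\label{th:gauss}
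In Setup~\ref{setup},
\[
\R_D=\bigcup_{0<\Delta\le v}\big\{(R,L,D):R\ge R^*(\Delta),\ L\ge L^*(\Delta),\ D\ge a^2\Delta\big\}.
\]
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

In the next two examples, $p$ is the squared correlation coefficient of $X$ and $S$, and $r$ is that of $X$ and $Y$. Thus $v=(1-r)\sigma_X^2$.

\begin{Example}[{\cite[Th.~3]{YC}}]
Let $S$ and $Y$ be $X$ plus independent Gaussian noises. Then $b=1$, $c=0$, and $p=\sigma_X^2/(\sigma_X^2+\sigma^2)$. For $D>0$, the best choice is $\Delta=\min\{v,D/a^2\}$. With $\log^+=\max\{0,\log\}$, the region becomes
\[
R\ge\frac12\log^+\frac{a^2(1-r)\sigma_X^2}{D},\qquad
L\ge\frac12\log^+\frac{1-pr}{1-p+pD/(a^2\sigma_X^2)} .
\]
\end{Example}

\begin{Example}[{\cite[Th.~4]{YC}}]
Let $X$ and $Y$ be $S$ plus independent Gaussian noises. Then $\Var(X|S,Y)=\Var(X|S)=(1-p)\sigma_X^2$. By \eqref{eq:reg}, this variance also equals $\theta v$, where $\theta=\sigma^2/(b^2v+\sigma^2)$. Hence $\theta=(1-p)/(1-r)$, and $2^{-2L^*(\Delta)}=\theta+(1-\theta)\Delta/v$. As $\alpha$ runs over $(0,1]$, the value $\Delta=\alpha v/(\alpha r+1-r)$ runs over $(0,v]$. The region is therefore the union over $\alpha$ of
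\[
R\ge\frac12\log\frac{\alpha r+1-r}{\alpha},\qquad
L\ge\frac12\log\frac{\alpha r+1-r}{\alpha p+1-p},\qquad
D\ge\frac{\alpha a^2(1-r)\sigma_X^2}{\alpha r+1-r}.
\]
\end{Example}

\section{Distributed Databases}\label{sec:multi}

All alphabets in this section are finite. A \emph{test distribution} is a law of the form
\[
P_Q\,P_{XSY}\prod_{i\in\I}P_{U_i|X_iQ}.
\]
The three theorems below share the constraints
\begin{equation}\label{eq:LD}
L\ge I(S;U|Y,Q),\qquad D\ge\E\,d(F,g(U,Y,Q))\quad\text{for some function }g .
\end{equation}
Each theorem is stated for $\R_D$. Its \emph{lossless version} is the statement for $\R$ in which the constraint on $D$ is replaced by $H(F|U,Y,Q)=0$. This condition means that $F=g(U,Y,Q)$ almost surely for some $g$.

\begin{Theorem}[Inner bound, {\cite[Ths.~5 and 8]{YC}}]\label{th:inner}
Let $\kappa\ge1$. A tuple belongs to $\R_D$ if some test distribution satisfies \eqref{eq:LD} and
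\begin{equation}\label{eq:BT}
R_\A\ge I(X_\A;U_\A|U_{\A^c},Y,Q)\qquad\text{for all nonempty }\A\subseteq\I .
\end{equation}
The lossless version also holds.
\end{Theorem}
\begin{proof}
We simulate the test channels exactly on blocks and apply Slepian--Wolf coding to their outputs. See Appendix~\ref{app:inner}.
\end{proof}

\begin{Theorem}[Outer bound, {\cite[Ths.~6 and 9]{YC}}]\label{th:outer}
Let $\kappa\ge2$. For every tuple in $\R_D$ there exist $U$ and $Q$, with $Q$ independent of $(X,S,Y)$ and $(Q,U_i)-X_i-(X,S,Y)$ a Markov chain for each $i$, that satisfy \eqref{eq:LD} and
\begin{equation}\label{eq:outer}
R_\A\ge I(X_\A;U_\A|U_{\A^c},Y,Q)+\min\big\{0,\ I(U_\A;U_{\A^c}|Y,Q)-I(U_\A;U_{\A^c}|X_\A,Y,Q)\big\}
\end{equation}
for all nonempty $\A\subseteq\I$. The lossless version also holds.
\end{Theorem}
\begin{proof}
We merge the DBs into one. See Appendix~\ref{app:outer}.
\end{proof}

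\begin{Theorem}[Capacity region]\label{th:cap}
Let $\kappa\ge1$, and suppose that the pairs $(X_i,S_i)$, $i\in\I$, are conditionally independent given $Y$. A tuple belongs to $\R_D$ if and only if some test distribution satisfies \eqref{eq:LD} and
\begin{equation}\label{eq:ind}
R_i\ge I(X_i;U_i|Y,Q)\qquad\text{for all }i\in\I .
\end{equation}
The lossless version also holds. In both versions one may take $|\U_i|\le|\X_i|+2$ and $|\Q|\le\kappa+2$, with $Q$ constant if $\kappa=1$.
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:cap}.
\end{proof}

The hypothesis of Theorem~\ref{th:cap} is vacuous for $\kappa=1$. It also holds when $Y$ and the pairs $(X_i,S_i)$ are mutually independent. In that case $Y$ drops out of the mutual informations, and we obtain \cite[Ths.~7 and 10]{YC}.

\section{Concluding Remarks}\label{sec:end}

For finite alphabets, the leakage needs no analysis of its own. Once the test channels are reproduced exactly, it obeys the same inequality as the rates. In Setup~\ref{setup}, every sequence of codes that is optimal for rate and distortion is also optimal for leakage. The capacity region for arbitrarily correlated DBs is not determined here.

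\appendices

\section{Proof of Theorem~\ref{th:gauss}}\label{app:gauss}

The decoder knows $Y^n$. Estimating $F^n$ with distortion $a^2\Delta$ is therefore the same as estimating $X^n$, by $\hat X^n=\hat F^n/a-Y^n$, with mean squared error (MSE) $\Delta$ per letter.

\begin{Lemma}\label{lem:gauss}
If a scheme estimates $X^n$ with MSE at most $\Delta>0$, and $\rho=\frac1n\log|\M|$, then
\[
L^*(\Delta)\le\frac1n I(S^n;M|Y^n)\le L^*(\Delta)+\rho-R^*(\Delta).
\]
In particular, $\rho\ge R^*(\Delta)$.
\end{Lemma}
\begin{proof}
Let $(A^n,B^n)$ be i.i.d.\ jointly Gaussian with $\Var(A|B)=w>0$. If a function $\hat A^n$ of $(M,B^n)$ estimates $A^n$ with MSE at most $\epsilon$, then the maximum entropy bound gives
\begin{equation}\label{eq:maxent}
I(A^n;M|B^n)\ge h(A^n|B^n)-h(A^n-\hat A^n)\ge\frac n2\log\frac w\epsilon .
\end{equation}
Put $E^n=X^n-\hat X^n$. By \eqref{eq:reg}, $N^n$ is independent of $(X^n,Y^n,M)$, and hence of $E^n$.

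For the lower bound, take $A=S$ and $B=Y$, so that $w=b^2v+\sigma^2$. The estimate $\hat S^n=b\hat X^n+cY^n$ has error $bE^n+N^n$, so its MSE is at most $b^2\Delta+\sigma^2$. Then \eqref{eq:maxent} gives $I(S^n;M|Y^n)\ge nL^*(\Delta)$.

For the upper bound, take $A=X$ and $B=(S,Y)$, so that $w=v\sigma^2/(b^2v+\sigma^2)$. With $\beta=b\Delta/(b^2\Delta+\sigma^2)$, the estimate $\hat X^n+\beta(S^n-\hat S^n)$ has error $(1-\beta b)E^n-\beta N^n$. Its MSE is at most
\[
(1-\beta b)^2\Delta+\beta^2\sigma^2=\frac{\Delta\sigma^2}{b^2\Delta+\sigma^2}.
\]
Then \eqref{eq:maxent} gives $I(X^n;M|S^n,Y^n)\ge n(R^*(\Delta)-L^*(\Delta))$. The upper bound follows from
\[
I(S^n;M|Y^n)+I(X^n;M|S^n,Y^n)=I(X^n,S^n;M|Y^n)\le n\rho .\qedhere
\]
\end{proof}

\noindent\emph{Converse}: If $(R,L,D)$ is achievable, apply Lemma~\ref{lem:gauss} with $\Delta=(D+\delta)/a^2$ and let $\delta\downarrow0$. This gives $D>0$, $R\ge R^*(D/a^2)$, and $L\ge L^*(D/a^2)$. Since $R^*(v)=L^*(v)=0$, the tuple lies in the stated region with $\Delta=\min\{v,D/a^2\}$.

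\smallskip
\noindent\emph{Achievability}: Wyner's theorem \cite{wyner}, \cite[Ch.~11]{GK} states the following for jointly Gaussian $(X,Y)$. For $0<\Delta\le v$, $\delta>0$, and all large $n$, there is an encoder of $X^n$ with rate at most $R^*(\Delta)+\delta$, and a decoder with access to $Y^n$, whose MSE is at most $\Delta+\delta$. By Lemma~\ref{lem:gauss}, the leakage rate of any such code is at most
\[
L^*(\Delta+\delta)+R^*(\Delta)+\delta-R^*(\Delta+\delta),
\]
which tends to $L^*(\Delta)$ as $\delta\downarrow0$. \qed

\section{Proof of Theorem~\ref{th:inner}}\label{app:inner}

\subsection{A Channel as a Random Map}

\begin{Lemma}\label{lem:sample}
Let $X$ and $U$ be finite random variables, with letters of probability zero discarded. Suppose that $\lambda(x,u)=P_{U|X}(u|x)/P_U(u)$ takes at most $K$ values. Then there is a random map $\Phi:\X\to\U$, independent of $X$, such that $(X,\Phi(X))$ has law $P_{XU}$ and
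\[
I(X;\Phi\,|\,\Phi(X))\le\log(eK^2).
\]
\end{Lemma}
\begin{proof}
Let $B_{x,l}=\{u:\lambda(x,u)=l\}$, and let $\pi_x(l)=P_{U|X}(B_{x,l}|x)=l\,P_U(B_{x,l})$. Draw a list $C=(C_1,C_2,\dots)$ i.i.d.\ from $P_U$ and, for each $x$, a level $\Lambda_x\sim\pi_x$. All these draws are independent of each other and of $X$. Let $J_x$ be the first index $j$ with $C_j\in B_{x,\Lambda_x}$, and set $\Phi(x)=C_{J_x}$. For $u\in B_{x,l}$ with $l>0$,
\[
\Prob[\Phi(x)=u]=\pi_x(l)\,\frac{P_U(u)}{P_U(B_{x,l})}=l\,P_U(u)=P_{U|X}(u|x).
\]
We may therefore put $U=\Phi(X)$. Put also $J=J_X$ and $\Lambda=\Lambda_X=\lambda(X,U)$.

Given $X=x$ and $\Lambda=l$, the index $J$ is geometric with mean $l/\pi_x(l)$. Hence
\[
\E[J|\Lambda=l]=\sum_{x:\,\pi_x(l)>0}\frac{P_X(x)\pi_x(l)}{P_\Lambda(l)}\cdot\frac{l}{\pi_x(l)}\le\frac{l}{P_\Lambda(l)} .
\]
A positive integer variable with mean $\mu$ has entropy at most $\log(e\mu)$. Since $\E\log\Lambda=I(X;U)$,
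\[
H(J)\le H(\Lambda)+\E\log\frac{e\Lambda}{P_\Lambda(\Lambda)}=I(X;U)+2H(\Lambda)+\log e\le I(X;U)+\log(eK^2).
\]
As $X$ is independent of $(\Phi,C)$ and $U=C_J$, we have $H(U|\Phi)=H(U|\Phi,C)\le H(J)$. Finally,
\[
I(X;\Phi|U)=I(X;\Phi,U)-I(X;U)=H(U|\Phi)-I(X;U).\qedhere
\]
\end{proof}

\subsection{The Key Inequality}

Fix a test distribution and a function $g$ as in the theorem. Boldface letters denote blocks of length $k$, and $\bV=(\bX,\bS,\bY)$. Given $\bQ=\mathbf q$, the likelihood ratio of the pair $(\bX_i,\bU_i)$ is
\[
\prod_{t=1}^k\frac{P_{U_i|X_iQ}(u_t|x_t,q_t)}{P_{U_i|Q}(u_t|q_t)} .
\]
It depends only on how often each triple $(x,u,q)$ occurs, so it takes at most $K_i=(k+1)^{|\X_i||\U_i||\Q|}$ values.

Draw $\bQ\sim P_Q^k$. Given $\bQ$, draw independent maps $\Phi_1,\dots,\Phi_\kappa$, where $\Phi_i$ is supplied by Lemma~\ref{lem:sample} for the conditional law of $(\bX_i,\bU_i)$. The finite random variable $Z=(\bQ,\Phi)$, with $\Phi=(\Phi_i)_{i\in\I}$, is drawn independently of $\bV$. Set $\bU_i=\Phi_i(\bX_i)$. Then $(\bV,\bU,\bQ)$ consists of $k$ i.i.d.\ copies of the test distribution, exactly.

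Given $(\bV,\bQ)$, the pairs $(\Phi_i,\bU_i)$ are independent, and the law of the $i$-th pair depends only on $(\bX_i,\bQ)$. So $H(\Phi|\bV,\bU,\bQ)=\sum_iH(\Phi_i|\bX_i,\bU_i,\bQ)$. Also, $H(\Phi|\bU,\bQ)\le\sum_iH(\Phi_i|\bU_i,\bQ)$. Subtracting and applying Lemma~\ref{lem:sample} gives
\begin{equation}\label{eq:small}
I(\bV;\Phi|\bU,\bQ)\le\sum_{i\in\I}I(\bX_i;\Phi_i|\bU_i,\bQ)\le c_k,\qquad
c_k=\sum_{i\in\I}\log(eK_i^2)=O(\log k).
\end{equation}
Consequently, for $W\in\{X_\A,S\}$,
\begin{align}
I(\bW;\bU_\A|\bU_{\A^c},\bY,Z)
&\le I(\bW;\bU_\A,\Phi|\bU_{\A^c},\bY,\bQ)\nonumber\\
&=I(\bW;\bU_\A|\bU_{\A^c},\bY,\bQ)+I(\bW;\Phi|\bU,\bY,\bQ)\nonumber\\
&\overset{\rm(a)}{\le}k\,I(W;U_\A|U_{\A^c},Y,Q)+c_k,\label{eq:key}
\end{align}
where (a) uses the i.i.d.\ property for the first term. For the second term it uses \eqref{eq:small} and the fact that $(\bW,\bY)$ is part of $\bV$.

Given $\delta>0$, fix $k$ with $c_k<k\delta$. Apply \eqref{eq:key} with $W=X_\A$, noting that $\bU_\A$ is a function of $(\bX_\A,Z)$. Then apply it with $W=S$ and $\A=\I$. By \eqref{eq:BT} and \eqref{eq:LD}, we get
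\begin{align}
H(\bU_\A|\bU_{\A^c},\bY,Z)&<\sum_{i\in\A}k(R_i+\delta)\qquad\text{for all nonempty }\A\subseteq\I,\label{eq:rate}\\
I(\bS;\bU|\bY,Z)&<k(L+\delta).\label{eq:leak}
\end{align}

\subsection{Coding Scheme}

The Slepian--Wolf theorem \cite{SlW,cover}, \cite[Ch.~10]{GK} states the following. Let $T_1,\dots,T_\kappa,B$ be finite random variables, and suppose that $\sum_{i\in\A}r_i>H(T_\A|T_{\A^c},B)$ for every nonempty $\A\subseteq\I$. Then, for $m$ i.i.d.\ copies, there are maps $h_i$ with at most $2^{mr_i}$ values such that $(T_i^m)_{i\in\I}$ can be recovered from $(h_i(T_i^m))_{i\in\I}$ and $B^m$, with error probability tending to $0$ as $m\to\infty$.

By \eqref{eq:rate}, the theorem applies with $T_i=\bU_i$, $B=(\bY,Z)$, and $r_i=k(R_i+\delta)$. Each fixed value $z^m$ of $Z^m$ now defines a deterministic scheme of length $mk$. Encoder $i$ applies to its $j$-th source block the map specified by $z_j$, and sends $M_i=h_i(\bU_i^m)$. The decoder estimates $\bU^m$ and applies $g$ letter by letter. The rates are at most $R_i+\delta$.

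It remains to choose $z^m$. Conditioning on $Z^m$ does not change the law of the sources. Let $\varepsilon(z^m)$ be the probability that this scheme decodes $\bU^m$ incorrectly, and put
\[
L(z)=I(\bS;\bU|\bY,Z=z),\qquad
D(z)=\E\big[d^k(\mathbf F,g(\bU,\bY,\bQ))\,\big|\,Z=z\big].
\]
The responses are functions of $\bU^m$, and the blocks are independent. So the leakage of the scheme is at most $\sum_jL(z_j)$, and its distortion is at most $\frac1m\sum_jD(z_j)+D_{\max}\,\varepsilon(z^m)$.

We have $\E L(Z)<k(L+\delta)$ by \eqref{eq:leak}, $\E D(Z)\le D$ by \eqref{eq:LD}, and $\E\,\varepsilon(Z^m)\to0$. By the law of large numbers and Markov's inequality, for every large $m$ some $z^m$ of positive probability satisfies
\[
\sum_jL(z_j)\le mk(L+\delta),\qquad \frac1m\sum_jD(z_j)\le D+\delta,\qquad \varepsilon(z^m)\le\delta .
\]
In the lossless version, $\mathbf F=g(\bU,\bY,\bQ)$ almost surely, and hence also given any $z$ of positive probability. The block error probability is then at most $\varepsilon(z^m)\le\delta$.

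For a length $n$ that is not a multiple of $k$, send the fewer than $k$ remaining letters uncoded. This changes the rates, the leakage rate, and the distortion by $O(1/n)$, and causes no error. As $\delta$ was arbitrary, the tuple is achievable. \qed

\section{Proof of Theorem~\ref{th:outer}}\label{app:outer}

The $\kappa$ encoders together form one encoder of $X^n$ with rate $R_\I$. Theorem~\ref{th:lossy}, or Theorem~\ref{th:lossless} in the lossless case, therefore gives a variable $V$ with $V-X-(S,Y)$ that satisfies the single-DB constraints at rate $R_\I$.

Identify the alphabet of $V$ with a cyclic group. Let $Q$ be constant, let $U_1,\dots,U_{\kappa-1}$ be uniform and independent of each other and of $(V,X,S,Y)$, and put $U_\kappa=V-\sum_{i<\kappa}U_i$. For every proper subset $\A$ of $\I$, the tuple $U_\A$ is independent of $(X,S,Y)$. This gives the Markov chains. It also gives \eqref{eq:outer} for proper $\A$, since by the chain rule the right side is at most $I(X_\A;U_\A|Y)=0$. Finally, $U$ is equivalent to $V$ together with independent noise. So \eqref{eq:outer} for $\A=\I$ and the remaining constraints are those satisfied by $V$. \qed

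\section{Proof of Theorem~\ref{th:cap}}\label{app:cap}

\noindent\emph{Achievability}: Under a test distribution, the pairs $(X_i,U_i)$ are conditionally independent given $(Y,Q)$. So \eqref{eq:BT} is the sum of \eqref{eq:ind} over $i\in\A$, and Theorem~\ref{th:inner} applies.

\smallskip
\noindent\emph{Converse}: Take a scheme that achieves the tuple within $\delta$, and put $U_{i,t}=(M_i,S_i^{t-1})$ and $Q_t=Y^{n\setminus t}$. Let $G_{i,t}$ consist of $X_i^{n\setminus t}$, $S_i^{n\setminus t}$, and the randomness of encoder $i$. Given $Q_t$, the variables $G_{1,t},\dots,G_{\kappa,t}$ are independent of each other and of $(X_t,S_t,Y_t)$. Since $U_{i,t}$ is a function of $(X_{i,t},G_{i,t})$, the variables at time $t$ have a test distribution. The sources are memoryless, so the chain rule gives
\begin{align*}
n(R_i+\delta)&\ge I(X_i^n,S_i^n;M_i|Y^n)=\sum_tI(X_{i,t},S_{i,t};M_i,X_i^{t-1},S_i^{t-1}|Y^n)\ge\sum_tI(X_{i,t};U_{i,t}|Y_t,Q_t),\\
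n(L+\delta)&\ge I(S^n;M|Y^n)=\sum_tI(S_t;M,S^{t-1}|Y^n)=\sum_tI(S_t;U_{\I,t}|Y_t,Q_t).
\end{align*}
Moreover, $\hat F_t$ is a function of $(U_{\I,t},Y_t,Q_t)$. Choose a time $T$ uniformly and independently, and set $Q=(T,Q_T)$. The variables at time $T$ have a test distribution that satisfies \eqref{eq:LD} and \eqref{eq:ind} within $\delta$. If $\kappa=1$, rename $(U,Q)$ as $U$ and take $Q$ constant, which changes none of the quantities involved.

\smallskip
\noindent\emph{Cardinality Bounds}: We use the usual support argument \cite[Appx.~C]{GK}. A linear function on a nonempty bounded set of nonnegative vectors defined by $s$ linear equations attains its minimum at a vertex, and a vertex has at most $s$ nonzero entries.

Fix $q$ and $i$. Vary the weights $P_{U_i|Q}(\cdot|q)$, keeping $P_{X_i|U_iQ}$, the other channels, and $g$ fixed. Given $Q=q$, the law of $X_i$, the entropies $H(X_i|U_i,Y)$ and $H(S|U,Y)$, and the distortion are linear in the weights. Preserving the law and the two entropies takes $|\X_i|+2$ equations, and preserves all the rates and the leakage. Minimizing the distortion leaves at most $|\X_i|+2$ letters. Do this for each $q$ and $i$ in turn, relabeling the letters for each $q$. Then vary $P_Q$ in the same way, preserving its total mass, the $\kappa$ rates, and the leakage. This leaves $|\Q|\le\kappa+2$.

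On these fixed alphabets the test distributions form a compact set, there are finitely many $g$, and all the constraints are continuous. Letting $\delta\downarrow0$ along a subsequence proves the lossy converse.

\smallskip
\noindent\emph{Lossless Converse}: If $((R_i)_{i\in\I},L)\in\R$, then $((R_i)_{i\in\I},L,0)\in\R_D$ for the Hamming distortion. The lossy converse gives a test distribution, with the same cardinality bounds, that satisfies the rate and leakage constraints and has $F=g(U,Y,Q)$ almost surely. \qed

\end{document}
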